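# Unavoidable Order-Preserving Submatrices with a Prescribed Up-Down Pattern

Claude

*Autonomous unpublished manuscript*

We ask how many columns force a data matrix without ties to contain $k$ rows that follow a prescribed up-down pattern on some $\ell$ columns. For patterns whose monotone runs have bounded length we determine this number up to a factor $1\pm\varepsilon$. Here $\ell$ is large, and the number of rows is subexponential in $\ell$ but exceeds a constant depending on $k$, $\varepsilon$ and the run bound. The answer is the value of a covering problem on the pattern. It is asymptotically $2^{k-2}\ell$ for the zigzag, so every sufficiently tall and wide matrix without ties has two rows that zigzag together through nearly all columns. For the repeated pattern up-up-down-down it is asymptotically $\frac34(1+2^{-1/(k-1)})^{k-1}\ell$. For arbitrary patterns we show that the cost of a long run is multiplicative with at most $4k-4$ rows, but only additive with $4k-3$ rows or more.

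Key words: order-preserving submatrix; biclustering; Erdős–Szekeres theorem; Ramsey theory

---

## 1 Introduction

Let $A=(a_{ij})_{m\times n}$ be a real matrix. We assume throughout that no row of $A$ has two equal entries, and we write $[n]=\{1,\ldots,n\}$. A *pattern* on $\ell\ge2$ *positions* is a vector $w\in\{-1,+1\}^{\ell-1}$. A $k\times\ell$ *$w$-order-preserving submatrix* ($w$-OPSM) consists of a set $e$ of $k$ rows and distinct columns $j_1,\ldots,j_\ell$, taken in any order, such that

$$w_v\,a_{i,j_v}<w_v\,a_{i,j_{v+1}}\qquad\text{for all } i\in e,\ v\in[\ell-1]. \tag{1}$$

The constant pattern gives the order-preserving submatrices of Ben-Dor et al. [3]. Trapp and Prokopyev [13] introduced general patterns and studied the complexity of finding them. They also gave a $2\times3$ matrix that follows the pattern up-down on all three columns, but the increasing pattern on only two. Their example suggests that some patterns are harder to avoid than others. We ask how hard each pattern is to avoid.

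**Definition 1** *For $m\ge k\ge2$, let $N_k(w,m)$ be the least $n$ such that every $m\times n$ matrix contains a $k\times\ell$ $w$-OPSM, or $\infty$ if there is no such $n$.*

This quantity is nonincreasing in $m$. It is infinite for $m\le2k-2$, as $k-1$ increasing and $k-1$ decreasing rows show. A *run* of $w$ is a maximal block of equal consecutive signs, and $r$ denotes the greatest length of a run.

For the constant pattern, Definition 1 concerns common subsequences of permutations, a subject going back to Erdős and Szekeres [8]. Beame and Huynh-Ngoc [2] and Beame et al. [1] showed that in this case $N_2(w,m)=\Theta(\ell^3)$ for each fixed $m\ge3$. Related results for more than two rows appear in Bukh and Zhou [5] and Çiçeksiz et al. [6].

To our knowledge the question has not been considered for other patterns. The closest result is Theorem 1.2 of Bucić et al. [4]. It states that every tournament on at least $8^\beta\beta!\,(\ell-1)r^{\beta-1}$ vertices, with arcs in $\beta$ colors, contains a monochromatic copy of the oriented path described by $w$. Given $2k-1$ rows, we may orient and color each pair of columns according to $k$ rows that agree on it. Hence

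$$N_k(w,2k-1)\le 8^\beta\beta!\,\ell\,r^{\beta-1},\qquad \beta=\binom{2k-1}{k}. \tag{2}$$

For general colorings the order $\ell r^{\beta-1}$ is best possible [4]. We show that, for matrices, additional rows remove the factor $r^{\beta-1}$ and eventually allow the leading constant to be determined.

We first define a covering parameter $\Phi_k(w)$ and prove that it is an asymptotic lower bound on $N_k(w,m)$ whenever $\log m=o(\ell)$ (Section 2). Our main result is the matching upper bound for patterns with bounded runs and sufficiently many rows (Section 3). We then evaluate it for periodic patterns with two runs per period (Section 3.4). Section 4 treats runs of any length. There we show that $4k-3$ is the exact number of rows at which the dependence on $r$ becomes additive. We also show that, with enough rows, $\Phi_k(w)$ is again asymptotically correct for patterns with $o(\ell)$ runs, all of length $\ell^{o(1)}$.

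## 2 Covers and a Lower Bound

### 2.1 Covers of a Pattern

Order the positions $[\ell]$ by setting $v\prec v+1$ if $w_v=1$, setting $v+1\prec v$ otherwise, and taking the transitive closure. A run of length $r'$ spans a chain of $r'+1$ positions, and every comparable pair lies in such a chain. We call the maximal positions *peaks* and the minimal positions *valleys*, and denote their numbers by $P$ and $V$. There are $P+V-1$ runs.

Any $2r$ consecutive positions include a valley. For an integer $L\ge2r$, *cutting $w$ at scale $L$* means dividing $[\ell]$ into consecutive blocks of $L$ positions and removing one valley from each complete block. This removes at most $\ell/L$ valleys. The remaining intervals, called *segments*, have fewer than $2L$ positions each.

**Definition 2** *A cover of $w$ is a pair $(D,U)$ of sets of positions such that $v\prec v'$ implies $v\in D$ or $v'\in U$. Let $\Phi_k(w)$ be the least real $x$ such that for every $q\in[0,1]$ there is a cover with*

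$$|D|\le q^kx,\qquad |U|\le(1-q)^kx .$$

Covers are the vertex covers of the bipartite graph in Fulkerson's proof of Dilworth's theorem [9]. We call a cover *normal* if $D$ and $U$ are disjoint, $D$ is closed downward, and $U$ is closed upward.

**Lemma 1** *Let $(D,U)$ be a cover.*

*(a) The positions outside $D\cup U$ are pairwise incomparable. In particular, there are at most $\min\{P+V-1,\lceil\ell/2\rceil\}$ of them.*

*(b) There is a normal cover $(D',U')$ with $D'\subseteq D$ and $U'\subseteq U$.*

*(c) If $U\ne\emptyset$, a cover can be obtained by removing one position from $U$ and adding at most two to $D$. The same holds with $D$ and $U$ exchanged. Consequently,*

$$|D|+2|U|\ge\ell-P,\qquad 2|D|+|U|\ge\ell-V. \tag{3}$$

**Proof.** (a) The first claim follows from the definition. An antichain meets the chain of each run at most once and contains no two consecutive positions.

(b) Let $D'$ consist of the positions $v$ such that every $u\preceq v$ lies in $D$. Let $U'$ consist of the positions $v\notin D'$ such that every $u\succeq v$ lies in $U$. These sets are disjoint and closed as required. Suppose that $v\prec v'$ and $v\notin D'$. Then $v'\notin D'$, and some $u\preceq v$ lies outside $D$. Every $u'\succeq v'$ is above $u$ and so lies in $U$. Thus $v'\in U'$.

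(c) Let $v$ be minimal in $U$. Its predecessors outside $D$ lie outside $D\cup U$, and they belong to at most two chains. By (a) there are at most two of them. Add them to $D$ and remove $v$ from $U$. Repeating this step until $U$ is empty leaves every non-peak in $D$, which gives the first inequality. The rest is symmetric. ■

We record that

$$2^{k-1}\max\{\ell-(P+V-1),\ \lfloor\ell/2\rfloor\}\ \le\ \Phi_k(w)\ \le\ 2^{k-1}(\ell+1). \tag{4}$$

The lower bound is Lemma 1(a) at $q=1/2$. For the upper bound, split a linear extension of $\prec$ into an initial part $D$ and a final part $U$, and use $q^k+(1-q)^k\ge2^{1-k}$.

The parameter is easy to evaluate. Let $u(d)$ be the least $|U|$ over covers with $|D|\le d$. A number $x\ge0$ fails the condition of Definition 2 exactly when $q^kx<d+1$ and $(1-q)^kx<u(d)$ for some $q$ and some integer $d\ge0$. Hence

$$\Phi_k(w)=\max_{d:\,u(d)>0}\left((d+1)^{1/k}+u(d)^{1/k}\right)^k .$$

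A normal cover splits the chain of each run into a lower part in $D$, at most one further position, and an upper part in $U$. Consecutive chains share one position, so dynamic programming over the runs finds all $u(d)$ in polynomial time.

### 2.2 Lower Bound

In the following construction, the order of two columns in a row is decided by the column with the larger index. It is a randomized relative of the star colorings used for Ramsey numbers of matchings [7].

**Theorem 1** *For every $k\ge2$ there is a constant $C_k$ such that, for every pattern $w$ and every $m\ge k$,*

$$N_k(w,m)\ge\Phi_k(w)-C_k\sqrt{\ell\ln m}.$$

**Proof.** Let $n=N_k(w,m)$. We may assume that $n<\Phi_k(w)$, so $n\le2^k\ell$ by (4). Put $\Delta=\lceil\sqrt{kn\ln m}\,\rceil$ and fix $q\in[0,1]$. Independently for all $i$ and $j$, let $a_{ij}=-j$ with probability $q$, and let $a_{ij}=j$ otherwise.

For a set of $k$ rows, call a column *low* if its $k$ entries are negative and *high* if they are positive. By Hoeffding's inequality, with probability at least $1-2m^k\exp(-2\Delta^2/n)>0$, every set of $k$ rows has at most $q^kn+\Delta$ low columns and at most $(1-q)^kn+\Delta$ high columns. Fix such a matrix. By the choice of $n$, it contains a $w$-OPSM with $k$ rows and columns $j_1,\ldots,j_\ell$.

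Suppose that $v\prec v'$. Then column $j_v$ is smaller than column $j_{v'}$ in all $k$ rows. If $j_v>j_{v'}$, this forces $j_v$ to be low. Otherwise it forces $j_{v'}$ to be high. The positions of the low and the high columns therefore form a cover $(D,U)$.

If $q\ge1/2$, at most $\Delta$ applications of Lemma 1(c) give a cover with

$$|U|\le(1-q)^kn,\qquad |D|\le q^kn+3\Delta\le q^k(n+3\cdot2^k\Delta).$$

The case $q<1/2$ is symmetric. As $q$ was arbitrary, $\Phi_k(w)\le n+3\cdot2^k\Delta$. ■

## 3 Patterns with Bounded Runs

We next show that the matrices of Theorem 1 are asymptotically extremal.

**Theorem 2** *For all $k\ge2$, $r\ge1$ and $\varepsilon>0$ there are $m_0$ and $\ell_0$ such that*

$$N_k(w,m)\le(1+\varepsilon)\,\Phi_k(w)$$

*whenever $m\ge m_0$ and $w$ is a pattern on $\ell\ge\ell_0$ positions with no run longer than $r$.*

The idea is to find many rows such that all $k$-tuples of them have nearly the same joint distribution of rounded ranks. We may then spread the pattern fractionally over all these $k$-tuples and transfer the result to a single one. Solving a fractional problem on a coarse model and then joining short pieces is a familiar plan in the Ramsey theory of paths and cycles; see Łuczak [10].

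### 3.1 Selecting the Rows

Suppose that $T$ divides $n$. The *$T$-rounding* of $A$ is the matrix $B=(b_{ij})$ obtained by replacing the smallest $n/T$ entries of each row by $1$, the next $n/T$ entries by $2$, and so on.

A *selector* is an ordered $k$-tuple $\rho$ of distinct rows. The *type* of column $j$ under $\rho$ is $b(\rho,j)=(b_{\rho_1j},\ldots,b_{\rho_kj})\in[T]^k$. Let $\nu_\rho(z)$ be the fraction of columns of type $z$ under $\rho$. We write $z<z'$ when the inequality is strict in every coordinate.

The following lemma is a finite form of Ryll-Nardzewski's theorem on exchangeability [11]. Trotter and Winkler [14] apply Ramsey's theorem to random variables in a similar way. We include a proof.

**Lemma 2** *For all $K\ge k$, $T\ge1$ and $\delta>0$ there is $m_0$ with the following property. Every $T$-rounding with at least $m_0$ rows has $K$ rows and a probability distribution $\nu$ on $[T]^k$ such that $\nu(1,\ldots,1)\ge T^{-k}$ and*

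$$|\nu_\rho(z)-\nu(z)|\le\delta$$

*for all types $z$ and all selectors $\rho$ from these rows.*

**Proof.** Choose an integer $h\ge K$ and $\eta>0$ with $\eta+k\sqrt{2/h+2\eta}\le\delta$. By Ramsey's theorem for $k$-sets and for pairs, a large enough $m_0$ gives $kh$ rows with two properties:

- for each $z$, the values $\nu_\rho(z)$ for selectors with $\rho_1<\cdots<\rho_k$ differ by at most $\eta$;
- for any two distinct rows, the fraction of columns in which their entries are equal lies in a fixed interval $[\kappa,\kappa+\eta]$.

Divide these rows into $k$ consecutive blocks of $h$ rows. Let $\mu_{i,j}$ be the empirical distribution of the entries of column $j$ in block $i$, and let $\mathbb E$ denote the average over $j$. The second property gives $\mathbb E\|\mu_{i,j}\|_2^2\le1/h+\kappa+\eta$ for all $i$, and $\mathbb E\langle\mu_{i,j},\mu_{1,j}\rangle\ge\kappa$ for $i\ne1$. Therefore

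$$\mathbb E\|\mu_{i,j}-\mu_{1,j}\|_2^2\le2/h+2\eta .$$

Define $\nu(z)=\mathbb E\prod_{i=1}^k\mu_{1,j}(z_i)$. Replacing one factor at a time and using the Cauchy–Schwarz inequality, we find that $\nu(z)$ is within $k\sqrt{2/h+2\eta}$ of $\mathbb E\prod_i\mu_{i,j}(z_i)$. The latter is an average of values $\nu_\rho(z)$ with $\rho_1<\cdots<\rho_k$. The required estimate follows for all such selectors. It extends to every selector because $\nu$ is invariant under permutations of the coordinates.

Finally, $\nu(1,\ldots,1)\ge(\mathbb E\,\mu_{1,j}(1))^k=T^{-k}$. Keep any $K$ of the $kh$ rows. ■

### 3.2 Fractional Placement in a Frame

Restrict $B$ to $K$ rows. A *frame* of length $s\ge2$ is a sequence of $s$ columns with two properties:

- every row is strictly increasing or strictly decreasing along the sequence;
- for each increasing row and each decreasing row, all $s$ entries of one are smaller than all $s$ entries of the other. We say that the row with the smaller entries is *below* the other.

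We number the columns of a frame by $1,\ldots,s$. The next lemma is the central step, and it is where $\Phi_k(w)$ enters.

**Lemma 3** *Let $w$ have no run longer than $r$. Let $K>2k$, $s>2r+2$ and $x=\Phi_k(w)+2^k$. For every frame of length $s$ there is a random map $v\mapsto(\rho_v,t_v)$, assigning a selector and a column of the frame to each position, such that:*

*(i) $v\prec v'$ always implies $b(\rho_v,t_v)<b(\rho_{v'},t_{v'})$;*

*(ii) the expected number of positions sent to any given pair $(\rho,t)$ is at most*

$$\frac{x}{(K-2k)^k\,(s-2r-2)} .$$

**Proof.** By (4),

$$x\ge2^{k-2}(\ell+3)\ge\ell+3. \tag{5}$$

Let $\lambda(v)\in[r+1]$ be the size of a longest chain with greatest element $v$. We shall take $t_v=t_0+o_v$, where the *offsets* satisfy $|o_v|\le r+1$ and $t_0$ is uniform on $\{r+2,\ldots,s-r-1\}$, independently of all other choices. For (ii) it then suffices that each selector receives at most $x/(K-2k)^k$ positions in expectation.

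Let $K_+$ rows be increasing and $K_-$ decreasing. If $K_-\le k$, give all positions the same uniformly random selector of increasing rows, and put $o_v=\lambda(v)$. There are at least $(K-2k)^k$ such selectors, so (i) and (ii) hold. The case $K_+\le k$ follows by reversing the frame. We may thus assume that $K_+,K_->k$, and we put

$$q=\frac{K_+-k}{K-2k},\qquad c_S=x\,q^{k-|S|}(1-q)^{|S|}\quad(S\subseteq[k]).$$

Note that $\sum_Sc_S=x$.

Choose, uniformly and independently, a selector $\pi$ of increasing rows and a selector $\sigma$ of decreasing rows. Let $\rho^S$ be the selector whose $i$-th row is $\sigma_i$ for $i\in S$ and $\pi_i$ otherwise. A given selector $\rho$ can equal $\rho^S$ for only one $S$, and for this $S$,

$$\Pr(\rho^S=\rho)\le(K_+-k)^{-(k-|S|)}(K_--k)^{-|S|}=\frac{x}{c_S\,(K-2k)^k}.$$

It is therefore enough to do the following for each fixed $\pi$ and $\sigma$. We choose random *labels* $S_v\subseteq[k]$ and offsets so that (i) holds with $\rho_v=\rho^{S_v}$, and so that each label $S$ is used at most $c_S$ times in expectation. Let $I$ be the set of coordinates $i$ for which $\pi_i$ is below $\sigma_i$, and let $J=[k]\setminus I$.

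*Case 1: $J=\emptyset$.* Take a normal cover with $|D|\le c_\emptyset$ and $|U|\le c_{[k]}$. Adding a position outside $D\cup U$ to either set keeps the cover normal. Do so as long as the two size bounds allow. If any positions remain outside, then $|D|=\lfloor c_\emptyset\rfloor$ and $|U|=\lfloor c_{[k]}\rfloor$, so by (5) at most $x-c_\emptyset-c_{[k]}$ positions remain. Assign labels and offsets as follows.

- A position $v\in D$ gets label $\emptyset$ and offset $\lambda(v)-r-2<0$.
- A position $v\in U$ gets label $[k]$ and offset $-\lambda(v)<0$.
- Each remaining position gets offset $0$ and a label $S\notin\{\emptyset,[k]\}$, chosen with probability proportional to $c_S$.

The bounds on the labels hold. To check (i), let $v\prec v'$. If both lie in $D$, they use the same increasing rows and $t_v<t_{v'}$. If both lie in $U$, they use the same decreasing rows and $t_v>t_{v'}$. If $v\in D$ and $v'\in U$, then $v$ uses the lower row in every coordinate.

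Two possibilities are left. If $v\in D$ and $v'\notin D\cup U$, then in each coordinate either $v'$ uses the higher row, or both use the increasing row and $t_v<t_{v'}$. If $v\notin D\cup U$ and $v'\in U$, then in each coordinate either $v$ uses the lower row, or both use the decreasing row and $t_v>t_{v'}$. Thus (i) holds.

*Case 2: $I=\emptyset$.* Reversing the frame exchanges $\pi$ with $\sigma$, $q$ with $1-q$, and each label with its complement. This gives Case 1.

*Case 3: $I,J\ne\emptyset$.* Now $\rho^I$ uses the higher row in every coordinate and $\rho^J$ uses the lower row. Give each peak the label $I$ with probability $\min\{1,c_I/P\}$, and give each valley the label $J$ with probability $\min\{1,c_J/V\}$. All other positions receive a common *base label*. It is chosen independently to be $\emptyset$ or $[k]$, with probabilities proportional to $c_\emptyset$ and $c_{[k]}$. For every position put $o_v=\lambda(v)$ if the base label is $\emptyset$, and $o_v=-\lambda(v)$ otherwise.

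If $v\prec v'$, then $v$ is not a peak and $v'$ is not a valley. So in each coordinate either $v$ uses the lower row and $v'$ the higher one, or both use the row given by the base label. In the latter case the offsets give the required strict inequality. Thus (i) holds.

The labels $I$ and $J$ meet their bounds by construction. The two base labels meet theirs provided that

$$\ell\le c_\emptyset+c_{[k]}+\min\{P,c_I\}+\min\{V,c_J\}. \tag{6}$$

We check all four choices in the minima. Let $c^+$ and $c^-$ be the larger and the smaller of $c_\emptyset$ and $c_{[k]}$. Then $c_I,c_J\ge c^-$. Definition 2, applied at $q$ and at $1-q$, gives one cover with $|D|\le c^+$, $|U|\le c^-$ and another with $|D|\le c^-$, $|U|\le c^+$. Lemma 1(a) and (3) now yield

$$\ell\le c^++c^-+P+V,\qquad \ell\le c^++c^-+P+c_J,\qquad \ell\le c^++c^-+c_I+V .$$

Finally, by convexity and (5),

$$c_\emptyset+c_{[k]}+c_I+c_J=x\left(q^{|I|}+(1-q)^{|I|}\right)\left(q^{|J|}+(1-q)^{|J|}\right)\ge2^{2-k}x\ge\ell .$$

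This proves (6). ■

### 3.3 Assembling the Submatrix

**Proof of Theorem 2.**

*Constants.* Choose $\theta\in(0,1/4)$ with $(1+\theta)(1-\theta)^{-4}(1-3\theta)^{-1}<1+\varepsilon$. Then choose $K>2k$ and $s$ with

$$(1-2k/K)^k\ge1-\theta,\qquad s-2r-2\ge(1-\theta)s .$$

There is an $R=R(K,s)$ such that any $R$ columns whose entries are pairwise different in each of $K$ rows contain a frame of length $s$. Indeed, the pigeonhole principle gives many columns in which the $K$ entries have the same weak order. Repeated use of the Erdős–Szekeres theorem gives $s$ of them along which every row is strictly monotone. An increasing and a decreasing row cannot be equal in all these columns, so one is strictly smaller than the other in each column. Comparing them in the first or the last column shows that it is below the other.

Put $T=\lceil KR/\theta\rceil$, $\xi=\theta/(2K^kT^k)$ and $\delta=\theta\xi$, and take $m_0$ from Lemma 2. Let $x=\Phi_k(w)+2^k$, and let $n$ be the largest multiple of $T$ not exceeding $(1+\varepsilon)\Phi_k(w)$. For large $\ell$, (4) gives

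$$(1+\theta)\,x\le(1-\theta)^4(1-3\theta)\,n. \tag{7}$$

In particular $n\ge\ell$. Consider any $m\times n$ matrix with $m\ge m_0$, and restrict its $T$-rounding to the $K$ rows of Lemma 2.

*Frames.* Call a type $z$ *rare* if $\nu(z)<\xi$. For all other types and all selectors,

$$(1-\theta)\nu(z)\le\nu_\rho(z)\le(1+\theta)\nu(z). \tag{8}$$

Set aside the columns that have a rare type under some selector. There are at most $K^kT^k(\xi+\delta)n\le\theta n$ of them. Also set aside the at most $Kn/T\le\theta n$ columns that contain an entry $1$.

Any set of at least $\theta n$ columns contains a frame of length $s$. To see this, repeatedly pick a column and delete all columns that agree with it in some row. Each step deletes at most $Kn/T\le\theta n/R$ columns, so we can pick $R$ columns. Consequently, the columns not set aside contain $f$ disjoint frames, where $fs\ge(1-3\theta)n$.

Choose one of these frames uniformly, apply Lemma 3, and put $g(v)=b(\rho_v,t_v)$. The random map $g:[\ell]\to[T]^k$ strictly preserves order. Its values are not rare and have no coordinate equal to $1$. By (8), a type $z$ that is not rare arises from at most $K^k(1+\theta)\nu(z)n$ pairs of a selector and a column. Hence, by (7),

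$$\mathbb E\,|g^{-1}(z)|\le\frac{K^k(1+\theta)\nu(z)\,n\,x}{f\,(K-2k)^k(s-2r-2)}\le\frac{(1+\theta)\nu(z)\,x}{(1-\theta)^2(1-3\theta)}\le(1-\theta)^2\nu(z)\,n. \tag{9}$$

*Columns.* Cut $w$ at scale $L=2rT^k$. Assign types to the positions of each segment by an independent copy of $g$. The number of positions receiving a given non-rare type $z$ is a sum of independent variables with values in $[0,2L]$. Its mean satisfies (9), so its variance is at most $2Ln$. By Chebyshev's inequality, it exceeds $(1-\theta)\nu(z)n$ with probability at most

$$\frac{2L}{\theta^2(1-\theta)^2\xi^2\,n}.$$

There are at most $T^k$ types. For large $\ell$, some outcome therefore assigns every type $z$ to at most $(1-\theta)\nu(z)n$ positions.

Now fix a single selector $\rho$. By (8), we can give the positions of the segments distinct columns having their assigned types under $\rho$. The type $(1,\ldots,1)$ has not been used. It is not rare, and it occurs in at least $n/(2T^k)\ge\ell/L$ columns. Give distinct columns of this type to the removed valleys.

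Condition (1) holds in the rows of $\rho$. Within a segment this is because $g$ strictly preserves order. At a removed valley it is because the valley has rounded entries $1$, while its neighbors have rounded entries at least $2$. ■

### 3.4 Periodic Patterns

By Theorems 1 and 2, the leading constant for a nonconstant periodic pattern is found by evaluating $\Phi_k$. We do so for periods with two runs.

**Proposition 1** *Fix $k\ge2$ and $p_1,p_2\ge1$, and put $p=p_1+p_2$. Let $w$ consist of the first $\ell-1$ terms of the sequence that repeats $p_1$ plus signs followed by $p_2$ minus signs. Then $\Phi_k(w)=\varphi\,\ell+O(1)$, where*

$$\varphi=\begin{cases}2^{k-1}(p-1)/p&\text{if }\min\{p_1,p_2\}=1,\\[2pt] \frac34\left(1+2^{-1/(k-1)}\right)^{k-1}&\text{if }p_1=p_2=2,\\[2pt] 2^{k-1}(p-2)/p&\text{otherwise.}\end{cases}$$

**Proof.** Define a region $\Pi$ of pairs $(d,u)\ge0$. If $\min\{p_1,p_2\}=1$, it is given by $d+u\ge p-1$. Otherwise it is given by

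$$d+u\ge p-2,\qquad d+2u\ge p-1,\qquad 2d+u\ge p-1 .$$

By Lemma 1, the sizes of any cover satisfy these inequalities with the right sides multiplied by $\ell/p$, up to an error $O(1)$. In the first case we use that all but $O(1)$ positions split into chains of size $p$.

Conversely, each vertex of $\Pi$ gives the sizes per period of a cover. For $(p-1,0)$, let $D$ consist of the non-peaks. For $(p-3,1)$, which occurs when $p_1,p_2\ge2$, let $U$ consist of the peaks and let $D$ consist of the positions that are neither peaks nor adjacent to one. The other vertices are symmetric. Using one such cover on an initial interval and another on the rest realizes any point between two vertices, up to an error $O(1)$. By Lemma 1(c), this error can be moved to whichever of $D$ and $U$ has the larger allowance in Definition 2.

Thus $p\varphi$ is the least $y$ such that $(q^ky,(1-q)^ky)\in\Pi$ for all $q$. We have

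$$\min_q\left(q^k+(1-q)^k\right)=2^{1-k},\qquad \min_q\left(q^k+2(1-q)^k\right)=1/\gamma_k,$$

where $\gamma_k=(1+2^{-1/(k-1)})^{k-1}$. This settles the first case. In the other cases it gives $p\varphi=\max\{2^{k-1}(p-2),\,\gamma_k(p-1)\}$. The ratio $\gamma_k/2^{k-1}$ is the power mean of $1$ and $1/2$ of order $1/(k-1)$, so it lies between $1/\sqrt2$ and $3/4$. The maximum is therefore attained by the second term for $p=4$ and by the first for $p\ge5$. ■

Table 1: The number $\varphi$ of columns needed per position. Decimals are rounded.

| Period | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|
| $+-$ | $1$ | $2$ | $4$ |
| $++--$ | $9/8$ | $2.186$ | $4.328$ |
| $+++--$ | $6/5$ | $12/5$ | $24/5$ |
| $++-$ | $4/3$ | $8/3$ | $16/3$ |

Table 1 lists some values. For each $\varepsilon>0$, every sufficiently tall and wide matrix has two rows that share a zigzag on at least $(1-\varepsilon)n$ columns. It also has two rows that share up-up-down-down on at least $(8/9-\varepsilon)n$ columns, and no fixed number of rows improves the constant $8/9$. The last two lines show that lengthening the runs can make a pattern harder to avoid.

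## 4 Patterns with Arbitrary Runs

For a set $e$ of rows, an *$e$-chain* is a set of columns that all rows of $e$ order in the same way. The columns of an $e$-chain can be arranged to follow any pattern. We therefore obtain a $w$-OPSM on $e$ by the following three steps:

1. Remove some valleys from $w$.
2. Place the resulting segments on disjoint subsets of $e$-chains.
3. Place the removed valleys on distinct columns that are smaller, in every row of $e$, than all the columns used in step 2.

To find chains we use Seidenberg's labeling argument [12], as in [1, 2]. A family of sets of rows is *two-colorable* if the rows can be given two colors so that no member is monochromatic.

**Lemma 4** *Let $H$ be a family of $k$-sets of rows that is not two-colorable. If a set $Y$ of columns contains no $e$-chain of more than $g$ columns for any $e\in H$, then $|Y|\le g^{|H|}$.*

**Proof.** For each $e\in H$, label $j\in Y$ by the size of a longest $e$-chain in $Y$ with greatest column $j$. Given two columns, color each row according to how it orders them. Some $e\in H$ is monochromatic, and the labels of the two columns for this $e$ differ. Thus the label vectors in $[g]^H$ are distinct. ■

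### 4.1 The Threshold at $4k-3$ Rows

**Theorem 3** *Let $k\ge2$ and $\beta=\binom{2k-1}{k}$. Let $w$ be any pattern on $\ell$ positions whose longest run has length $r$.*

*(a) If $k\le m\le4k-4$, then $N_k(w,m)>r^2(\ell-1)$.*

*(b) If $m\ge4k-3$, then $N_k(w,m)\le2^{4k-3}\left(4\beta\ell+(2r)^\beta\right)$.*

**Proof.** (a) We realize the three-color construction of [4] by the four signed lexicographic orders of [1, 2]. The columns are the triples $u\in[r]\times[r]\times[\ell-1]$. For each sign vector $\tau\in\{+++,\ +--,\ -+-,\ --+\}$, take $k-1$ rows that order the columns lexicographically by $(\tau_1u_1,\tau_2u_2,\tau_3u_3)$.

Any $k$ rows include two with different sign vectors, and these vectors agree in exactly one coordinate $i$. The two rows agree on a pair of columns only if $i$ is the first coordinate in which the columns differ. If $i=3$, all $\ell$ columns of a $w$-OPSM share their first two coordinates, which is impossible. If $i\le2$, the $r+1$ columns of a longest run differ pairwise in coordinate $i$, which is also impossible.

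(b) Let $m=4k-3$, $y=4\beta\ell+(2r)^\beta$ and $n=2^my$. Split the columns into halves $X$ and $Y$ at the median of the first row. In the next row, the lower half of $X\cup Y$ contains at least half of one of the two sets, and the upper half contains at least half of the other. Shrink both sets by a factor of two accordingly, and repeat for the remaining rows.

We end with $|X|=|Y|=y$, and in every row one set lies entirely below the other. After renaming the sets if necessary, $X$ lies below $Y$ in some $2k-1$ rows.

The $\beta$ $k$-subsets of these rows do not form a two-colorable family. By Lemma 4 we can remove chains of $2r$ columns from $Y$, each for one of these $k$-subsets, until at most $(2r)^\beta$ columns remain. Some $k$-subset $e$ receives at least $2\ell/r$ disjoint chains.

Remove all valleys from $w$ and place them in $X$. Each segment has fewer than $2r$ positions. Put the segments into the $e$-chains in turn, opening a new chain only when the next segment does not fit. Any two consecutive opened chains hold more than $2r$ positions together. Hence at most $\ell/r+1\le2\ell/r$ chains are needed. ■

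For two rows this determines the order of magnitude for every pattern.

**Corollary 1** *For fixed $m$, uniformly over all patterns,*

$$N_2(w,m)=\begin{cases}\Theta(\ell r^2)&\text{if }m\in\{3,4\},\\ \Theta(\ell+r^3)&\text{if }m\ge5.\end{cases}$$

**Proof.** The first case follows from (2) and Theorem 3(a). In the second, Theorem 3(b) gives the upper bound, and clearly $N_2(w,m)\ge\ell$. By Theorem 2 of [1], for $n\ge m^2$ there are $m$ permutations of $[n]$ no two of which have a common subsequence longer than $32(mn)^{1/3}$. A longest run requires a common subsequence of length $r+1$, so $N_2(w,m)=\Omega(r^3)$. ■

### 4.2 A Bound for All Patterns

**Theorem 4** *For all $k\ge2$ and $0<\varepsilon\le1$ there are $m_1=O(k^4/\varepsilon^3)$ and $C=C(k,\varepsilon)$ such that, for every pattern $w$ with longest run of length $r$ and every $m\ge m_1$,*

$$N_k(w,m)\le(1+\varepsilon)2^{k-1}\ell+Cr^C .$$

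**Proof.** Put $\theta=\varepsilon/8$, $M=2\lceil k^2/\theta\rceil$, $T=\lceil M/\theta\rceil$ and $m_1=2MT$. We may assume that $m=m_1$. Further, put

$$c=\frac{M}{m\binom mM},\qquad Q=\binom Mk,\qquad L=\lceil2r/c\rceil,\qquad g=\lceil2L/\theta\rceil .$$

Let $n$ be the least multiple of $T$ with $n\ge(1-\theta)^{-3}2^{k-1}\ell+2(2g)^Q$. This $n$ satisfies the stated bound for a suitable $C$. Take the $T$-rounding of any $m\times n$ matrix.

An average column has $2M$ entries equal to $1$, so at least $Mn/m$ columns have $M$ or more. Hence there are a set $W$ of $M$ rows and a set $X$ of at least $cn$ columns on which all entries equal $1$. Let $Y$ be the set of columns with no entry $1$ in the rows of $W$. Then $|Y|\ge(1-\theta)n$.

For each $k$-subset $e$ of $W$, fix a maximal collection $\mathcal C_e$ of disjoint $e$-chains of $g$ columns in $Y$. For $j\in Y$, let $H_j$ be the family of those $e$ for which $\mathcal C_e$ misses $j$. By maximality and Lemma 4, a given family that is not two-colorable equals $H_j$ for at most $g^Q$ columns. Thus $H_j$ is two-colorable for all but $(2g)^Q$ columns of $Y$.

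For such a column, take a coloring of $W$ with no monochromatic member of $H_j$. Then $\mathcal C_e$ contains $j$ for every monochromatic $e$. By convexity, the number of these sets $e$ is at least

$$2\binom{M/2}{k}\ge2^{1-k}(1-2k/M)^k\,Q\ge(1-\theta)2^{1-k}Q .$$

Averaging over $e$, we find one collection $\mathcal C_e$ whose chains contain at least

$$(1-\theta)2^{1-k}\left((1-\theta)n-(2g)^Q\right)\ge\frac{\ell}{1-\theta}$$

columns.

Cut $w$ at scale $L$, and place the at most $\ell/L\le cn$ removed valleys in $X$. Put the segments into the chains of $\mathcal C_e$ in turn. A chain is abandoned only when more than $g-2L\ge(1-\theta)g$ of its columns are in use. Hence all segments fit. ■

Suppose that $r=\ell^{o(1)}$, $m\ge m_1$ and $\log m=o(\ell)$. Theorems 1 and 4, together with (4), give

$$(1-o(1))\,2^{k-2}\ell\le N_k(w,m)\le(1+\varepsilon+o(1))\,2^{k-1}\ell .$$

If $w$ also has $o(\ell)$ runs, then $\Phi_k(w)=(1+o(1))2^{k-1}\ell$ by (4). In that case Theorems 1 and 4 agree up to the factor $1+\varepsilon+o(1)$.

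## 5 Conclusions

We have determined asymptotically how many columns force a $k$-row $w$-OPSM when the runs of $w$ are bounded and the number of rows is sufficiently large but subexponential. The answer is the covering parameter $\Phi_k(w)$, and matrices with entries $\pm j$ and suitably biased random signs are asymptotically extremal. The same answer holds for patterns with $o(\ell)$ runs of length $\ell^{o(1)}$. Under these conditions, submatrices below the resulting size occur in every data set without ties, so their presence alone is no evidence of structure.

Two questions remain open. First, for patterns that mix many short runs with long runs of length $\ell^{o(1)}$, our bounds may differ by a factor of about two, and we do not know whether $\Phi_k(w)$ is still the answer. Second, the number of rows in Theorem 2 comes from Ramsey's theorem and is very large. It would be interesting to know whether a number polynomial in $k$ and $1/\varepsilon$ suffices, as it does in Theorem 4.
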